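\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Which rotation? Optimal identification of the basic factor model\\ and the efficiency of GLT structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rules for resolving rotational invariance all fit the data equally well, but the loadings they define cannot be estimated equally well. We determine the best attainable expected posterior variance for $r$ factors and $T$ observations, with unknown idiosyncratic variances and the standard Gaussian prior of scale $\kappa$ on the loadings. As $T$ and then the number of measurements grow, the optimum over all measurable rules is $(2/\pi)\sqrt{2r/(\kappa T)}$. It is approached by the generalized lower triangular (GLT) structure with a new sign convention for the last column, and ordinary GLT exceeds it by less than 26\% for every $r$. If only $r-1$ columns are reported, the optimum over all semialgebraic rules is $(r-1)\log T/(2\kappa T)$, and GLT attains it. At most $r-2$ columns can have variance of order $1/T$, and GLT has that many. Up to signed permutations, GLT attains the optimal order $\log T/T$, whereas varimax with $r\ge4$ cannot do better than $T^{-1/2}$.
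\end{abstract}

\centerline{JEL classification: C11, C13, C38}

\section{Introduction}

The basic factor model writes the covariance matrix of $m$ measurements as $\Omega=\Lambda\Lambda^\top+\Sigma$, where $\Lambda$ is an $m\times r$ loading matrix and $\Sigma$ is diagonal. Following \citet{AR}, one first identifies $\Sigma$ and then selects one $\Lambda$ among the rotations with the same $\Lambda\Lambda^\top$. The first step is a property of the model. The second is a decision of the investigator, on which the likelihood is silent.

Many rules compete for this role. Econometricians often impose a positive lower triangular (PLT) form \citep{GZ,LW}. Others align posterior draws after sampling \citep{ABP}, for instance by the varimax criterion of \citet{Kai} followed by signed permutations \citep{PN}. \citet{FHL} showed that every loading matrix of full rank has exactly one rotation with a generalized lower triangular (GLT) structure. They also proposed an unordered version, which identifies $\Lambda$ up to signed permutations. GLT structures have since become a basis for priors in sparse factor analysis \citep{CF}. Existence and uniqueness, however, can be arranged for any rotation criterion by breaking ties. They do not tell us which rule to use.

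Earlier work shows that the choice matters. \citet{HWZ} demonstrate how a poor normalization distorts inference, and \citet{CLS} point out the discontinuity of triangular restrictions. \citet{Ell} gives topological reasons for the instability of factor analysis. Closest to our question, \citet{DLS} prove that no continuous choice of a representative modulo the orthogonal group exists when $m>r$. To our knowledge, these findings have not been turned into a sharp bound on the precision of the identified loadings, and no rule has been shown to be best.

In this work, we rank rules by the expected posterior variance of the loadings they define, and we solve the resulting optimization problem asymptotically. The answer is a GLT structure. The $j$th pivot of a GLT matrix leaves the main diagonal on a set of codimension $r-j+1$. As a result, the variances of the $r$ columns have the orders
\[
\frac1T,\ \ldots,\ \frac1T,\quad \frac{\log T}{T},\quad \frac1{\sqrt T}.
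\]
We prove that no rule improves the last two orders, and we find the optimal constants. GLT has the optimal constant in the logarithmic term. In the last term, the optimal constant is approached by changing only the sign convention for the last column. Other rules can be much worse: up to signed permutations, varimax loses a factor of order at least $\sqrt T/\log T$ against GLT.

The lower bounds use the ball construction of \citet{San} and \citet{Jer} from Ginzburg--Landau theory, and Crofton's method, which \citet{Le} applied to minimal cycles in Grassmannians. For $r=1$, the geometric content is the optimality of half-spaces under Gaussian noise \citep{Bor}. The upper bounds use the row deletion argument of \citet{AR} to deal with the unknown $\Sigma$.

Section~\ref{sec:role} defines rules and their risk. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:glt} the matching results for GLT structures. Section~\ref{sec:var} treats varimax, and Section~\ref{sec:end} discusses what remains open. All proofs are in Appendix~\ref{app}.

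\section{The role of the identification rule}\label{sec:role}

We observe $y=(y_1,\ldots,y_T)$ from
\[
y_t=\Lambda f_t+\epsilon_t,\qquad f_t\sim\mathcal N_r(0,I),\qquad \epsilon_t\sim\mathcal N_m(0,\Sigma),
\]
where all $f_t$ and $\epsilon_t$ are independent and unobserved. The number of factors is known and $m\ge r+2$. A priori, the diagonal elements $\sigma_i^2$ of $\Sigma$ are i.i.d.\ from any fixed distribution on $(0,\infty)$ with finite mean. Given $\Sigma$, the loadings are independent with
\begin{equation}\label{prior}
\Lambda_{ij}\sim\mathcal N(0,\kappa\sigma_i^2)
\end{equation}
for a fixed $\kappa>0$. This is the slab distribution of \citet{FHL}. It favors no rotation and no ordering of the measurements; see \citet{LD}. The standardized loadings $X=(\kappa\Sigma)^{-1/2}\Lambda$ are standard Gaussian and independent of $\Sigma$.

\begin{defn}[Identification rule]
A \emph{rule} is a Borel map that assigns to each pair $(\Lambda\Lambda^\top,\Sigma)$, with $\Lambda$ of rank $r$, an $m\times r$ matrix $\Lambda^*$ satisfying $\Lambda^*\Lambda^{*\top}=\Lambda\Lambda^\top$. It is \emph{semialgebraic} if this map is semialgebraic for each fixed $\Sigma$.
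\end{defn}

Semialgebraic rules are those that can be described by finitely many polynomial equations and inequalities. With lexicographic tie-breaking, they include principal components, varimax, $\ell_1$ rotation and Procrustes rotation to a fixed target. For every rule, the standardized identified loadings have the form
\begin{equation}\label{equi}
B=(\kappa\Sigma)^{-1/2}\Lambda^*=XR(X),\qquad R(XP)=P^\top R(X)\quad\text{for all }P\in O(r),
\end{equation}
where $R(X)$ is orthogonal and may also depend on $\Sigma$.

\paragraph*{GLT structures.}
The pivot row $l_j$ is the position of the first nonzero entry in column $j$. The GLT rule requires $l_1<\cdots<l_r$ and $\Lambda^*_{l_j,j}>0$. Its rotation is $R=(q_1,\ldots,q_r)$, where the $q_j$ result from Gram--Schmidt orthonormalization of the rows of $X$, skipping each row that lies in the span of earlier ones. Under \eqref{prior}, $l_j=j$ almost surely. PLT is the restriction of GLT to this event, so our risk formulas for GLT also apply to PLT.

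\paragraph*{The risk of a rule.}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $b_j$ for the columns of $B$.

\begin{defn}[Risk]
For $J\subset\{1,\ldots,r\}$, let
\[
V_j=\frac1m\,\E\,|b_j-\E(b_j\mid y)|^2,\qquad V_J=\sum_{j\in J}V_j,\qquad V=\sum_{j=1}^rV_j.
\]
The \emph{unordered risk} is $U=m^{-1}\inf_{\hat B}\E\min_P|\hat B-BP|^2$, where $\hat B$ ranges over all estimators and $P$ over the signed permutation matrices.
\end{defn}

Thus $V_j$ is the expected posterior variance of an average loading in column $j$. It is also the smallest mean squared error of any estimator, averaged over the prior. Lower bounds on it therefore apply to frequentist procedures as well.

\paragraph*{Two factors.}
A rough calculation suggests what to expect. Let $r=2$, and suppose that the rows $x_i$ of $X$ are known up to errors of size $\eps=(\kappa T)^{-1/2}$. The direction $q_1=x_1/|x_1|$ then has squared error of order $\min(1,\eps^2/|x_1|^2)$. Its prior mean is of order $\eps^2\log(1/\eps)$. The sign of $q_2$ is decided by $\det(x_1,x_2)$ and is uncertain with probability of order $\eps$. Hence the null sets $\{l_1>1\}$ and $\{l_2>2\}$ govern the risk through their neighborhoods. The question is whether another rule can remove these sets or replace them by smaller ones.

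\section{Lower bounds for all rules}\label{sec:lower}

Let $G$ be an $m\times(r+2)$ standard Gaussian matrix with smallest singular value $\smin(G)$, and put $\mu_m=\E\,\smin(G)^2/m$. Then $\mu_m>0$, and by \citet[Theorem~II.13]{DS},
\[
\bigl(1-\sqrt{(r+2)/m}\bigr)^2\le\mu_m\le1.
\]

\begin{thm}[Full identification]\label{thm:full}
For every $r\ge1$ and every rule,
\[
\liminf_{T\to\infty}\sqrt{\kappa T}\;V\ \ge\ \mu_m\,\frac{2\sqrt{2r}}{\pi}.
\]
\end{thm}

This is compatible with $\sqrt T$-consistency at almost every fixed parameter value, because that convergence is not uniform. One may hope to restore the order $1/T$ by giving up one column, or by ignoring the signs and the order of the columns. Neither is enough.

\begin{thm}[Partial and unordered identification]\label{thm:log}
Let $r\ge2$, and let $J$ be any set of $r-1$ columns.
\begin{itemize}
\item[(a)] For every semialgebraic rule,
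\[
\liminf_{T\to\infty}\frac{\kappa T}{\log T}\,V_J\ \ge\ \mu_m\,\frac{r-1}{2}.
\]
\item[(b)] For every rule,
\[
\liminf_{T\to\infty}\frac{\kappa T}{\log T}\,V_J\ \ge\ \mu_m\,\frac r4,\qquad
\liminf_{T\to\infty}\frac{\kappa T}{\log T}\,U\ \ge\ \mu_m\,\frac r8.
\]
\end{itemize}
In particular, under any rule at most $r-2$ columns satisfy $V_j=O(1/T)$.
\end{thm}

These lower bounds persist, with other constants, under any prior on $(\Lambda\Lambda^\top,\Sigma)$ that dominates a positive multiple of ours. This covers Gaussian spike-and-slab priors that give positive probability to the dense pattern. It also covers independent Gaussian entries on the dense lower triangular pattern. Indeed, prior \eqref{prior} with scale $\kappa/2$ gives the triangular matrix $B$ a density proportional to $e^{-|B|^2}\prod_jB_{jj}^{r-j}$ \citep[Theorem~2.1]{LD}, which is at most a constant times $e^{-|B|^2/2}$.

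\section{Optimality of GLT structures}\label{sec:glt}

\subsection{The risk of GLT}

For a quantity $a$ depending on $m$ and $T$, we write $a\rightsquigarrow c$ if both $\liminf_Ta$ and $\limsup_Ta$ tend to $c$ as $m\to\infty$. Let $\bar\chi_r=\sqrt2\,\Gamma(\frac{r+1}2)/\Gamma(\frac r2)<\sqrt r$ be the mean of the $\chi_r$ distribution.

\begin{thm}\label{thm:glt}
For the GLT rule, the following holds.
\begin{itemize}
\item[(a)] If $j\le r-2$, then $V_j=O(1/T)$ for every sufficiently large $m$.
\item[(b)] If $r\ge2$, then
\[
\frac{\kappa T}{\log T}\,V_{r-1}\rightsquigarrow\frac{r-1}2,\qquad
\limsup_{m\to\infty}\limsup_{T\to\infty}\frac{\kappa T}{\log T}\,U\le r-1.
\]
\item[(c)] $\sqrt{\kappa T}\,V_r\rightsquigarrow2\bar\chi_r/\sqrt\pi$.
\end{itemize}
\end{thm}

\subsection{An optimal sign convention}

For $r\ge2$, the constant in (c) exceeds the bound in Theorem~\ref{thm:full}. GLT decides the last sign by a single determinant, which is too often close to zero. A sum of determinants removes this defect.

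\begin{defn}[Pooled GLT]
Let $nr\le m$, and let $\Lambda_{(1)},\ldots,\Lambda_{(n)}$ be the first $n$ consecutive $r\times r$ blocks of the GLT matrix. The \emph{$n$-pooled GLT rule} reverses the sign of its last column if $\sum_{k=1}^n\det\Lambda_{(k)}<0$.
\end{defn}

For $n=1$ this is GLT. For every $n$, it has the same pivots, the same zeros and the same first $r-1$ columns. Hence the counting rule of \citet{FHL} for variance identification applies to it unchanged.

\begin{thm}\label{thm:pool}
For the $n$-pooled GLT rule, $\sqrt{\kappa T}\,V\rightsquigarrow c_n$, where $c_n\to2\sqrt{2r}/\pi$ as $n\to\infty$.
\end{thm}

Since $\mu_m\to1$, Theorems~\ref{thm:full}--\ref{thm:pool} give our main conclusion.

\begin{cor}[Optimal identification]\label{cor}
For every $r\ge1$,
\[
\lim_{m\to\infty}\ \inf_{\text{\rm all rules}}\ \liminf_{T\to\infty}\sqrt{\kappa T}\,V=\frac{2\sqrt{2r}}\pi.
\]
Pooled GLT approaches this value, and GLT exceeds it by a factor less than $\sqrt{\pi/2}$. For $r\ge2$,
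\[
\lim_{m\to\infty}\ \inf_{\text{\rm semialgebraic rules}}\ \liminf_{T\to\infty}\frac{\kappa T}{\log T}\sum_{j<r}V_j=\frac{r-1}2,
\]
and GLT attains this value. In the same limit, the unordered risk of GLT is less than eight times the optimum over all rules.
\end{cor}

Table~\ref{tab} lists the constants for full identification.

\begin{table}[ht]
\centering
\caption{Limiting value of $\sqrt{\kappa T}\,V$.}\label{tab}
\begin{tabular}{lccccc}
\hline
$r$ & 1 & 2 & 3 & 5 & 10\\
\hline
Optimum over all rules & 0.900 & 1.273 & 1.559 & 2.013 & 2.847\\
GLT & 0.900 & 1.414 & 1.801 & 2.401 & 3.480\\
Ratio & 1.00 & 1.11 & 1.15 & 1.19 & 1.22\\
\hline
\end{tabular}
\end{table}

\section{Comparison with varimax}\label{sec:var}

A \emph{varimax rule} selects a rotation that globally maximizes
\[
\sum_{j=1}^r\Bigl\{\sum_{i=1}^m(\Lambda^*_{ij})^4-\frac1m\Bigl(\sum_{i=1}^m(\Lambda^*_{ij})^2\Bigr)^2\Bigr\},
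\]
with ties broken in any measurable way.

\begin{thm}\label{thm:var}
Let $r\ge4$. For all sufficiently large $m$, every varimax rule satisfies $\liminf_{T\to\infty}\sqrt T\,U>0$.
\end{thm}

Ignoring signs and column order thus reduces the risk of GLT from $T^{-1/2}$ to $\log T/T$, but brings no such gain for varimax. The varimax solution jumps between rotations that are not signed permutations of each other, and no relabeling of posterior draws repairs this. The statement concerns the average over \eqref{prior}. It does not conflict with the good behavior of varimax when a pronounced simple structure is present \citep{RZ}.

\section{Concluding remarks}\label{sec:end}

GLT structures were introduced because they always exist and are unique. We have shown that they are also efficient: apart from one sign, which pooling corrects, they attain the smallest possible leading term of the posterior variance.

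Some questions remain. Our constants are sharp for the Gaussian prior as $m\to\infty$, while for fixed large $m$ we obtain the optimal orders. For $r\ge3$, the constant $(r-1)/2$ is proved optimal among semialgebraic rules, and within a factor of two among all rules. The optimal unordered constant is located only between $r/8$ and $r-1$. Under spike-and-slab priors we have lower bounds but no matching upper bounds.

\begin{thebibliography}{99}\small
\bibitem[Anderson and Rubin(1956)]{AR} Anderson, T.~W. and H. Rubin (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.} V, 111--150.
\bibitem[A{\ss}mann et~al.(2016)]{ABP} A{\ss}mann, C., J. Boysen-Hogrefe, and M. Pape (2016). Bayesian analysis of static and dynamic factor models: An ex-post approach towards the rotation problem. \emph{J. Econometrics} 192, 190--206.
\bibitem[Bochnak et~al.(1998)]{BCR} Bochnak, J., M. Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
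\bibitem[Borell(1985)]{Bor} Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1--13.
\bibitem[Canale and Fr\"uhwirth-Schnatter(2026)]{CF} Canale, A. and S. Fr\"uhwirth-Schnatter (2026). The generalized lower triangular process prior. arXiv:2610.09762.
\bibitem[Chan et~al.(2018)]{CLS} Chan, J., R. Leon-Gonzalez, and R.~W. Strachan (2018). Invariant inference and efficient computation in the static factor model. \emph{J. Amer. Statist. Assoc.} 113, 819--828.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K.~R. and S.~J. Szarek (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I, 317--366.
\bibitem[Dym et~al.(2024)]{DLS} Dym, N., H. Lawrence, and J.~W. Siegel (2024). Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}. arXiv:2402.16077.
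\bibitem[Ellis(2004)]{Ell} Ellis, S.~P. (2004). Instability of statistical factor analysis. \emph{Proc. Amer. Math. Soc.} 132, 1805--1822.
\bibitem[Fr\"uhwirth-Schnatter et~al.(2023)]{FHL} Fr\"uhwirth-Schnatter, S., D. Hosszejni, and H.~F. Lopes (2023). When it counts: Econometric identification of the basic factor model based on GLT structures. \emph{Econometrics} 11, 26. arXiv:2301.06354.
\bibitem[Geweke and Zhou(1996)]{GZ} Geweke, J. and G. Zhou (1996). Measuring the pricing error of the arbitrage pricing theory. \emph{Rev. Financ. Stud.} 9, 557--587.
\bibitem[Golovaty et~al.(2021)]{GMS} Golovaty, D., J.~A. Montero, and D. Spirn (2021). A variational method for generating $n$-cross fields using higher-order $Q$-tensors. \emph{SIAM J. Sci. Comput.} 43.
\bibitem[Hamilton et~al.(2007)]{HWZ} Hamilton, J.~D., D.~F. Waggoner, and T. Zha (2007). Normalization in econometrics. \emph{Econometric Rev.} 26, 221--252.
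\bibitem[Jerrard(1999)]{Jer} Jerrard, R.~L. (1999). Lower bounds for generalized Ginzburg--Landau functionals. \emph{SIAM J. Math. Anal.} 30, 721--746.
\bibitem[Kaiser(1958)]{Kai} Kaiser, H.~F. (1958). The varimax criterion for analytic rotation in factor analysis. \emph{Psychometrika} 23, 187--200.
\bibitem[L\^e(1993)]{Le} L\^e, H.~V. (1993). Application of integral geometry to minimal surfaces. \emph{Internat. J. Math.} 4, 89--111.
\bibitem[Leung and Drton(2016)]{LD} Leung, D. and M. Drton (2016). Order-invariant prior specification in Bayesian factor analysis. \emph{Statist. Probab. Lett.} 111, 60--66. arXiv:1409.7672.
\bibitem[Lopes and West(2004)]{LW} Lopes, H.~F. and M. West (2004). Bayesian model assessment in factor analysis. \emph{Statist. Sinica} 14, 41--67.
\bibitem[Milnor and Stasheff(1974)]{MS} Milnor, J.~W. and J.~D. Stasheff (1974). \emph{Characteristic Classes}. Princeton University Press.
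\bibitem[Papastamoulis and Ntzoufras(2022)]{PN} Papastamoulis, P. and I. Ntzoufras (2022). On the identifiability of Bayesian factor analytic models. \emph{Stat. Comput.} 32, 23.
\bibitem[Rohe and Zeng(2023)]{RZ} Rohe, K. and M. Zeng (2023). Vintage factor analysis with varimax performs statistical inference. \emph{J. R. Stat. Soc. B} 85, 1037--1060.
\bibitem[Sandier(1998)]{San} Sandier, E. (1998). Lower bounds for the energy of unit vector fields and applications. \emph{J. Funct. Anal.} 152, 379--403.
\bibitem[Seymour and Zaslavsky(1984)]{SZ} Seymour, P.~D. and T. Zaslavsky (1984). Averaging sets: A generalization of mean values and spherical designs. \emph{Adv. Math.} 52, 213--240.
\bibitem[Tu et~al.(2016)]{Tu} Tu, S., R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}.
\bibitem[Wedin(1973)]{Wed} Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT} 13, 217--232.
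\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

\paragraph*{Notation.}
We write $\|\cdot\|$ for the spectral norm, $A^+$ for the pseudo-inverse, $\gamma$ for the standard Gaussian density and $\Var$ for the trace of a covariance matrix. Let $\mathcal X$ be the set of $m\times r$ matrices of rank $r$, and put $w(x)=\smin(x)^2/m$. Let $K_\delta\subset\mathcal X$ consist of the matrices with all singular values in $[\delta,1/\delta]$.

For $G=(g_1,\ldots,g_{r+2})$ as in Section~\ref{sec:lower}, set $w_G=\smin(G)^2/m$ if all its singular values lie in $[\delta,1/\delta]$, and $w_G=0$ otherwise. Then $\E w_G\to\mu_m$ as $\delta\to0$. If a fixed matrix $A$ has $r$ orthonormal columns, then $x=GA$ is standard Gaussian and
\begin{equation}\label{weight}
w_G\le w(x)1_{K_\delta}(x).
\end{equation}

For unordered columns we use $\iota(R)=\frac12\sum_jR_j^{\otimes4}$, where $R_j$ is the $j$th column. Such tensors are familiar from the theory of cross fields \citep{GMS}. With $Q=R^\top R'$,
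\[
|\iota(R)-\iota(R')|^2=\tfrac12\Bigl(r-\sum_{j,k}Q_{jk}^4\Bigr)\le2\sum_j(1-Q_{jj})=|R-R'|^2.
\]
The left side vanishes exactly when $Q$ is a signed permutation, and both sides agree to second order at $Q=I$. So $\iota$ is a Riemannian isometric embedding of $O(r)$ modulo signed permutations.

\paragraph*{Reduction to Gaussian noise.}
Let $W$ be a standard Gaussian $m\times r$ matrix, and let $\gamma_\tau$ be the density of $\sqrt{1-\tau}\,W$. For a bounded map $u$, put
\[
D_\tau=\int w(x)\,\Var\bigl(u(x+\sqrt\tau W)\bigr)\gamma_\tau(x)\,dx.
\]

\begin{lem}\label{lem:red}
Let $(\mathcal R,u)$ be one of $(V,\det R)$, $(V_J,R_J)$ and $(U,\iota(R))$, where $R_J$ consists of the columns in $J$. Fix $\eta>0$ and let $\tau=1/(1+(1+\eta)\kappa T)$. Then
\[
\mathcal R\ge(1-o(1))\,\E_\Sigma\bigl(\sqrt{D_\tau}-\sqrt{r\tau}\bigr)_+^2.
\]
\end{lem}

\begin{proof}
More information cannot increase a Bayes risk. Reveal $\Sigma$ and the $T\times r$ matrix $F$ of factors. Each row of $X$ is then observed with Gaussian noise of precision $\kappa F^\top F$. With probability tending to one, this is at most $(1+\eta)\kappa TI$. On this event, reveal further independent Gaussian observations that bring the precision to exactly $(1+\eta)\kappa TI$. Then $X=M+\sqrt\tau W$, where the posterior mean $M$ has density $\gamma_\tau$ and $W$ is independent of everything revealed.

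For any estimator $\hat B$ and signed permutation $P$,
\[
|\hat B-XR(X)P|\ge\smin(M)\,|M^+\hat B-R(X)P|-\sqrt\tau\,|W|.
\]
For $U$, choose $P$ to minimize the left side. Since $\iota$ is $1$-Lipschitz and $\iota(RP)=\iota(R)$, conditionally on the revealed data,
\[
\E|M^+\hat B-RP|^2\ge\Var(RP)\ge\Var(\iota(R)).
\]
Minkowski's inequality and $\E|W|^2=mr$ give the claim. For $V_J$, take $P=I$ and keep the columns in $J$. For $V$, use in addition $|\det R-\det R'|\le|R-R'|$. This holds because $R^\top R'$ has eigenvalue $-1$ when the determinants differ.
\end{proof}

By Fatou's lemma, and since $\eta$ is arbitrary, it suffices to bound $D_\tau$ from below for fixed $\Sigma$ as $\tau\to0$.

\paragraph*{Proof of Theorem~\ref{thm:full}.}
Let $u=s$ be any function with values $\pm1$. Then
\[
\Var\bigl(s(x+\sqrt\tau W)\bigr)=\E|s(x+\sqrt\tau W)-s(x+\sqrt\tau W')|
\]
for an independent copy $W'$. Let $s_a=s*\phi_a$, where $\phi_a$ is a smooth radial mollifier of radius $a$. For compact $K\subset\mathcal X$ and $\eta>0$, we have $w\gamma_\tau\ge(1-\eta)(w\gamma1_K)*\phi_a$ for all small $a$ and $\tau$. By Jensen's inequality,
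\[
D_\tau\ge(1-\eta)\int_Kw\gamma\;\E|s_a(x+\sqrt\tau W)-s_a(x+\sqrt\tau W')|\,dx.
\]
A $\mathcal N(0,2)$ variable has mean absolute value $2/\sqrt\pi$. Therefore
\begin{equation}\label{bv}
\liminf_{\tau\to0}\frac{D_\tau}{\sqrt\tau}\ge\frac2{\sqrt\pi}\limsup_{a\to0}\int_Kw\gamma\,|\nabla s_a|.
\end{equation}

Now let $s=\det R$ and $K=K_\delta$. By \eqref{equi}, $s$ and $s_a$ are odd in each column. Let $x(\theta)$ be $(g_1,\ldots,g_r)$ with $g_j$ replaced by $g_j\cos\theta+g_{r+1}\sin\theta$. The velocity of this column is standard Gaussian and independent of $x(\theta)$. Moreover, $s_a(x(\pi))=-s_a(x(0))$. Integrating the derivative over $[0,\pi]$ and using \eqref{weight} gives
\[
2\,\E\bigl[w_G|s_a(x(0))|\bigr]\le\pi\sqrt{2/\pi}\int_Kw\gamma\,|\nabla_js_a|,
\]
where $\nabla_j$ is the gradient in column $j$. Sum over $j$ and use $\sum_j|\nabla_js_a|\le\sqrt r\,|\nabla s_a|$. Since $|s_a|\to1$ almost everywhere, the right side of \eqref{bv} is at least $(2/\sqrt\pi)\sqrt{2r/\pi}\;\E w_G$. Let $\delta\to0$. \qed

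\paragraph*{The energy of a disc.}
For $u=R_J$, the target $\M$ is the manifold of orthonormal $(r-1)$-frames in $\Real^r$. For $u=\iota(R)$, it is $\M=\iota(O(r))$. We define a cost $\omega$ on the fundamental group $\pi_1(\M)$. It is subadditive and invariant under inversion and conjugation, and every loop of class $p$ has squared length at least $\omega(p)$.

A noncontractible loop in $SO(r)$ based at $I$ meets a matrix with eigenvalue $-1$, since otherwise the principal logarithm contracts it. Its Frobenius length is therefore at least $2\sqrt2\pi$. Let $p_0$ be the class of a full turn in a coordinate plane. It is a nontrivial central element of the universal covering group of $SO(r)$.

In the first case, completing the frame identifies $\M$ with $SO(r)$ and increases lengths by a factor of at most $\sqrt2$. We take $\omega(p)=4\pi^2$ for $p\ne1$, and $\omega(1)=0$.

In the second case, $\pi_1(\M)$ is the preimage in the covering group of the signed permutations of determinant one. A loop of class $p$ has length at least the bi-invariant distance $d(1,p)$. Every such signed permutation other than $I$ has at least two eigenvalues whose arguments are at least $\pi/2$ in absolute value. Hence $d(1,p)\ge\pi/\sqrt2$ for all $p\ne1$. We take $\omega(p)=(\pi/\sqrt2)\,d(1,p)$, so that $\omega(p_0)=2\pi^2$.

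In both cases, if a loop of class $p'$ is obtained from a loop of class $p$ by applying a full turn pointwise, then $p'$ is conjugate to $p_0^{\pm1}p$. Consequently,
\begin{equation}\label{turn}
\omega(p)+\omega(p')\ge\omega(p_0).
\end{equation}

Put $\ell=\log(1/\tau)$, and let $\mathbb D$ be the closed unit disc in $\mathbb C$. The following is a version of the ball construction of \citet{San} and \citet{Jer}.

\begin{lem}\label{lem:disc}
For each $\eta>0$ there is $\delta_0>0$ such that the following holds for every fixed $L$ and all small $\tau$. Let $h$ be a $C^1$ map on $\mathbb D$ with
\[
|\nabla h|\le\frac L{\sqrt\tau},\qquad\int_{\mathbb D}\dist(h,\M)^2\le\tau\ell^2,\qquad\dist(h(\zeta),\M)\le\delta_0\ \text{ for }|\zeta|\ge1-\ell^{-2}.
\]
Let $p$ be the class of its boundary loop after projection onto $\M$. Then
\[
\int_{\mathbb D}|\nabla h|^2\ge(1-\eta)\,\frac{\omega(p)\,\ell}{4\pi}.
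\]
\end{lem}

\begin{proof}
Call $\zeta$ bad if $\dist(h(\zeta),\M)>\delta_0$. If there is no bad point, then $p=1$. Around a bad point, the distance exceeds $\delta_0/2$ on a disc of radius $c\sqrt\tau$. A maximal $\sqrt\tau$-separated set of bad points therefore has $O(\ell^2)$ elements. So the bad set is covered by discs of total radius $O(\ell^2\sqrt\tau)$, each containing a bad point.

Multiply all radii by $e^\theta$ and let $\theta$ increase from zero. Whenever two discs meet, replace them by a disc that contains both and whose radius is the sum of theirs. Stop when the total radius is $\ell^{-2}/4$. This takes time at least $\ell/2-O(\log\ell)$, and all discs remain in $\mathbb D$.

At each time, $p$ is a product of conjugates of the classes $p_i$ of the circles, so $\sum_i\omega(p_i)\ge\omega(p)$. Within distance $\delta_0$ of $\M$, the projection increases lengths by a factor $1+O(\delta_0)$. By Cauchy--Schwarz, a circle of radius $a_i$ satisfies
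\[
a_i\oint|\nabla h|^2\ge(1-O(\delta_0))\,\omega(p_i)/(2\pi).
\]
The annuli swept out are disjoint and $da_i=a_i\,d\theta$. Sum over $i$ and integrate in $\theta$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:log}(b).}
Put $v(x)=\E\,u(x+\sqrt\tau W)$. This map is smooth, bounded and equivariant, and $\nabla v=\E[u(x+\sqrt\tau W)W]/\sqrt\tau$. Bessel's inequality and $u\in\M$ give
\begin{equation}\label{bessel}
\Var\bigl(u(x+\sqrt\tau W)\bigr)\ge\max\bigl\{\tau|\nabla v(x)|^2,\ \dist(v(x),\M)^2\bigr\}.
\end{equation}
In particular, $|\nabla v|=O(\tau^{-1/2})$. We may work along a sequence with $D_\tau=O(\tau\ell)$, since otherwise there is nothing to prove. Then, for every compact $K\subset\mathcal X$,
\begin{equation}\label{pot}
\int_K\dist(v,\M)^2=O(\tau\ell).
\end{equation}

Fix $j<k\le r$, and set $z_1=g_j+ig_k$ and $z_2=g_{r+1}+ig_{r+2}$. For $\zeta\in\mathbb C$, define
\[
z(\zeta)=\frac{z_1+\zeta z_2}{\sqrt{1+|\zeta|^2}},\qquad z^\perp(\zeta)=\frac{z_2-\bar\zeta z_1}{\sqrt{1+|\zeta|^2}}.
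\]
Let $x(\zeta)$ be $(g_1,\ldots,g_r)$ with columns $j,k$ replaced by the real and imaginary parts of $z(\zeta)$. It has the form $GA$ required in \eqref{weight}, and it is independent of $z^\perp(\zeta)$. The derivative of $z$ in a direction $\alpha\in\{1,i\}$ is
\[
\bigl(\alpha z^\perp+i\,\mathrm{Im}(\bar\zeta\alpha)\,z\bigr)/(1+|\zeta|^2).
\]
The second term is an infinitesimal rotation of the columns, along which $v$ has bounded derivative by equivariance. Since $\int_{\mathbb D}(1+|\zeta|^2)^{-2}=\pi/2$, we obtain
\begin{equation}\label{slice}
\E\Bigl[w_G\int_{\mathbb D}|\nabla(v\circ x)|^2\Bigr]\le(1+\eta)\pi\int_{K_\delta}w\gamma\bigl(|\nabla_jv|^2+|\nabla_kv|^2\bigr)+O(1).
\end{equation}

On $\{w_G>0\}$, the hypotheses of Lemma~\ref{lem:disc} hold for $v\circ x$ outside an event of probability $O(1/\ell)$. The first is immediate, and the second follows from \eqref{pot} and Markov's inequality. If the third fails, then $\dist(v\circ x,\M)^2$ has integral at least $c\tau$ over the annulus $\bigl||\zeta|-1\bigr|\le2\ell^{-2}$. By \eqref{pot}, the expectation of this integral on $\{w_G>0\}$ is $O(\tau/\ell)$.

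Define $x'$ in the same way with $z_1$ and $z_2$ interchanged. For $|\zeta|=1$ we have $z'(\bar\zeta)=\bar\zeta z(\zeta)$. Up to orientation, the two boundary loops thus differ by a full turn. Add \eqref{slice} for the two discs, and apply Lemma~\ref{lem:disc} and \eqref{turn}. This gives
\[
\liminf_{\tau\to0}\frac1\ell\int_{K_\delta}w\gamma\bigl(|\nabla_jv|^2+|\nabla_kv|^2\bigr)\ge\frac{\omega(p_0)}{8\pi^2}\,\E w_G.
\]
There are $r(r-1)/2$ pairs, and each column belongs to $r-1$ of them. By \eqref{bessel},
\[
\liminf_{\tau\to0}\frac{D_\tau}{\tau\ell}\ge\mu_m\,\frac{r\,\omega(p_0)}{16\pi^2}.
\]
This equals $\mu_mr/4$ for $u=R_J$ and $\mu_mr/8$ for $u=\iota(R)$. \qed

\paragraph*{Proof of Theorem~\ref{thm:log}(a).}
Let $u=R_J$ be semialgebraic, put $d=mr$, and assume again that $D_\tau=O(\tau\ell)$. We use three standard facts \citep{BCR}. Semialgebraic sets have finite smooth stratifications. Semialgebraic maps are continuous off a set of lower dimension. The frontier $\bar S\setminus S$ of a nonempty semialgebraic set has smaller dimension than $S$.

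\emph{Step 1: the singular set.} Let $\mathcal U\subset\mathcal X$ be the largest open set on which $u$ is continuous. Let $L(x)$ be the set of limit values of $u|_{\mathcal U}$ at $x$, and let $Z$ be the closure in $\mathcal X$ of the points with more than one limit value. Then $Z$ is semialgebraic and $O(r)$-invariant. After a change on a null set, $u$ is continuous and equivariant off $Z$.

Suppose that $\dim Z=d-1$. The frontier of the graph of $u|_{\mathcal U}$ has dimension at most $d-1$, so $L(x)$ is finite outside a set of dimension at most $d-2$. There is then a ball in which $\mathcal X\setminus\mathcal U$ is a smooth hypersurface, with $1<\#L(x)<\infty$ along it. The set of limits from either side is connected, so it is a single point, and the two points differ. The variance in $D_\tau$ is then bounded below on a slab of width $\sqrt\tau$. This contradicts $D_\tau=O(\tau\ell)$. Hence $\dim Z\le d-2$.

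Let $Z_0$ be the part of $Z$ where it is locally a smooth manifold of codimension two. The remainder has dimension at most $d-3$. Let $Z_1$ be the union of those components of $Z_0$ whose small normal circles are mapped by $u$ to noncontractible loops. This set is also invariant.

\emph{Step 2: area bounds the risk.} Take a compact subset of $Z_1$ and the normal discs of a small fixed radius $a$ around its points. Near their boundary circles, $v\to u$ uniformly. By \eqref{pot}, the second hypothesis of Lemma~\ref{lem:disc} holds on the rescaled discs, except for centers in a set of measure $O(1/\ell)$. Energy is invariant under rescaling in two dimensions, so each remaining disc has energy at least $(1-\eta)\pi\ell$. Normal coordinates have Jacobian $1+O(a)$. Use \eqref{bessel}, let $\tau\to0$ and then $a,\eta\to0$, and exhaust $Z_1$. With $\mathcal H$ denoting surface measure, we get
\begin{equation}\label{area}
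\liminf_{\tau\to0}\frac{D_\tau}{\tau\ell}\ge\pi\int_{Z_1}w\gamma\,d\mathcal H.
\end{equation}

\emph{Step 3: a random surface meets $Z_1$.} Let $G_0=(g_1,\ldots,g_{r+1})$. Represent the projective plane $\Real P^2$ by unit vectors $\pm\xi\in\Real^3\subset\Real^{r+1}$. Choose locally a smooth orthonormal basis $A(\xi)$ of $\xi^\perp\subset\Real^{r+1}$, and put $x(\xi)=G_0A(\xi)$. Whether $x(\xi)$ lies in $Z$ or $Z_1$ does not depend on the basis. The map $G_0\mapsto x(\xi)$ is linear and surjective. By parametric transversality, the surface almost surely misses $Z\setminus Z_0$ and meets $Z_0$ transversally in finitely many points.

Away from these points, the columns of $A(\xi)u(x(\xi))$ are $r-1$ orthonormal sections of the bundle $\xi^\perp$. By \eqref{equi}, they do not depend on the basis. If no intersection point lay in $Z_1$, we could modify the sections on small discs and extend them over $\Real P^2$. The second Stiefel--Whitney class of $\xi^\perp$ would then vanish. But its total class is $(1+\alpha)^{-1}=1+\alpha+\alpha^2$, where $\alpha$ generates $H^1(\Real P^2;\mathbb Z_2)$ and $\alpha^2\ne0$ \citep[\S4]{MS}. Hence
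\begin{equation}\label{hit}
\E\sum_{\xi:\,x(\xi)\in Z_1}w(x(\xi))\ge\mu_m.
\end{equation}

\emph{Step 4: counting intersections.} Take orthonormal tangent directions $\partial_1,\partial_2$ at $\xi$. Inserting $I=\xi\xi^\top+AA^\top$ gives
\[
\partial_kx=-g\,e_k^\top+x\,A^\top\partial_kA,\qquad g=G_0\xi,\quad e_k=A^\top\partial_k\xi.
\]
Here $e_1,e_2\in\Real^r$ are orthonormal, and $g$ is standard Gaussian and independent of $x$. Since $A^\top\partial_kA$ is skew-symmetric, the second term is tangent to $Z_1$. Let $N_1,N_2$ be orthonormal matrices normal to $Z_1$ at $x$. By the coarea formula, the left side of \eqref{hit} equals
\[
\int_{\Real P^2}\int_{Z_1}w\gamma\;\E_g\bigl|\det(g^\top N_je_k)_{j,k=1,2}\bigr|\,d\mathcal H\,d\xi.
\]
Since $Z_1$ and $w\gamma$ are invariant, we may replace $(e_1,e_2)$ by a uniformly random orthonormal pair. For such a pair and any $n_1,n_2\in\Real^r$,
\[
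\E|\det(n_j^\top e_k)|=|n_1\wedge n_2|/(r-1).
\]
To see this, apply Gram--Schmidt to two standard Gaussian vectors, and note that their mean parallelogram area is $r-1$ in $\Real^r$ and $1$ in $\Real^2$.

For $n_j=N_j^\top g$ we have $\E|n_j|^2=1$, so $\E|n_1\wedge n_2|\le1$. As $\Real P^2$ has area $2\pi$, \eqref{hit} yields
\[
\int_{Z_1}w\gamma\,d\mathcal H\ge\mu_m\,\frac{r-1}{2\pi}.
\]
Insert this in \eqref{area}. \qed

\paragraph*{Estimation up to rotation.}
The upper bounds require a quantitative form of variance identification.

\begin{lem}\label{lem:var}
Fix $p\geq1$ and let $m$ be sufficiently large, depending on $r$ and $p$. Let $(X',\Sigma')$ be a posterior draw, and put $\Delta=(\Sigma'\Sigma^{-1})^{1/2}$. Outside an event of probability $O(T^{-p})$,
\[
\|\Delta-I\|+\min_{Q\in O(r)}|X'-XQ|
\]
is at most $T^{-1/2}$ times a random variable that is bounded in $L^p$, uniformly in $T$.
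\end{lem}

\begin{proof}
Split the rows into three blocks of nearly equal size. Let $\Pi$ denote polynomials, of degree independent of $m$, in $|X|$, $|X'|$ and the inverse smallest singular values of the blocks of $X$ and $X'$. Marginally, both matrices are standard Gaussian. For a $k\times r$ Gaussian matrix, $\smin^{-1}$ has moments of all orders below $k-r+1$. Thus $\Pi$ is bounded in $L^{2p}$ for large $m$.

Let $S=T^{-1}\sum_ty_ty_t^\top$, and let $\Omega'$ be the covariance matrix of the draw. Let $a$ be the larger of $\|\Omega^{-1/2}S\Omega^{-1/2}-I\|$ and its analogue for $\Omega'$. The pairs $(\Omega,S)$ and $(\Omega',S)$ have the same law, so $\sqrt T\,a$ has bounded moments of every order.

On $\{a\le1/2\}$ we have $-4a\Omega\preceq\Omega'-\Omega\preceq4a\Omega$ and $\Omega/3\preceq\Omega'\preceq3\Omega$. With $C=XX^\top$ and $C'=\Delta X'X'^\top\Delta$, this gives
\[
\|\kappa(C'-C)+\Delta^2-I\|\le a\Pi,\qquad\|\Delta\|+\|\Delta^{-1}\|\le\Pi.
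\]
So the off-diagonal entries of $C'-C$ are at most $a\Pi$ in absolute value. If $I_1,I_2$ are the two blocks not containing row $i$, then
\[
C_{ii}=C_{i,I_2}(C_{I_1,I_2})^+C_{I_1,i},
\]
and the same holds for $C'$. For matrices of equal rank, $\|A^+-A'^+\|\le2\|A^+\|\|A'^+\|\|A-A'\|$ \citep{Wed}. Hence $\|C'-C\|\le a\Pi$. It follows that $\|\Delta-I\|\le a\Pi$ and $|X'X'^\top-XX^\top|\le a\Pi$. Finally, $\min_Q|X'-XQ|\le2|X'X'^\top-XX^\top|/\smin(X)$ by \citet[Lemma~5.4]{Tu}.
\end{proof}

\paragraph*{Proof of Theorems~\ref{thm:glt} and~\ref{thm:pool}.}
Fix $n$ and $\eta\in(0,1/2)$, let $m$ be large, and put $\eps=(\kappa T)^{-1/2}$. We construct randomized estimators, whose risks bound the Bayes risks from above. Write $O_*$ for a term that, outside an event of probability $O(T^{-2})$, is at most $T^{-1/2}$ times a variable bounded in $L^8$. All estimators of $B$ below are bounded in $L^4$. The exceptional events and the $O_*$ terms therefore have mean square contribution $O(1/T)$.

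\emph{Step 1: an exact Gaussian experiment for the first rows.} Let the index 1 denote the first $nr$ measurements and the index 2 the others, with data matrices $Y_1,Y_2$ of $T$ rows. Draw $(X_2',\Sigma_2')$ from the posterior given $Y_2$ alone, and let $Q\in O(r)$ minimize $|X_2'-X_2Q|$. Draw $(X'',\Sigma'')$ from the full posterior. By Lemma~\ref{lem:var},
\[
\hat X=X''(X_2'')^+X_2'=XQ+O_*.
\]
Define factor scores $\hat F=Y_2(\kappa\Sigma_2')^{-1/2}(X_2'^+)^\top$. The same lemma and Gaussian moment bounds give
\[
H=F^\top\hat F/T=Q+O_*,\qquad\Gamma=\hat F^\top\hat F/T=Q^\top\Psi_\infty Q+O_*,
\]
where $\Psi_\infty=I+(\kappa X_2^\top X_2)^{-1}$. Put $\Psi=H^{-\top}\Gamma H^{-1}$ and $\nu^2=\eta+\|\Psi_\infty\|$. Then $\Psi\to\Psi_\infty$ in probability. We work on the event where $\|H-Q\|\le1/2$ and $\Psi\preceq\nu^2I$. Its complement has probability $O(T^{-2})$, and it depends only on $F$, the second block and the draw $(X_2',\Sigma_2')$.

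Conditionally on these variables, $(X_1,\Sigma_1)$ retains its prior, and
\[
\hat\Lambda=Y_1^\top\hat F/T=(\kappa\Sigma_1)^{1/2}\tilde XH,\qquad\tilde X=X_1+\eps\Xi,
\]
where the rows of $\Xi$ are independent $\mathcal N(0,\Psi)$ vectors, independent of $(X_1,\Sigma_1)$.

Let $q_j$, $\tilde q_j$ and $\hat q_j$ be the Gram--Schmidt vectors of the first $r$ rows of $X_1$, $\tilde X$ and $\hat\Lambda$. These vectors are unchanged by left multiplication with a lower triangular matrix with positive diagonal. So the $\hat q_j$ are also the Gram--Schmidt vectors of $(\tilde q_1,\ldots,\tilde q_r)^\top H$. Since Gram--Schmidt is Lipschitz near $O(r)$, we have $\hat q_j=Q^\top\tilde q_j+O_*$. For $j<r$, set $\hat b_j=\hat X\hat q_j$. Then
\begin{equation}\label{est}
\hat b_j-b_j=X(\tilde q_j-q_j)+O_*.
\end{equation}

\emph{Step 2: the first $r-1$ columns.} We condition as in Step 1. Let $A$ consist of the first $j-1$ rows of $X_1$, and let $P$ project onto their orthogonal complement. Write the $j$th row as $A^\top c+z$, with $z$ in the range of $P$. Given $(A,c)$, the vector $z$ is standard Gaussian in dimension $r-j+1$. The inverse Wishart mean gives $\E|c|^2=(j-1)/(r-j)$.

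Let $\tilde P$ be the corresponding projection for $\tilde X$, and put $e=\eps(\Xi_j-\sum_{i<j}c_i\Xi_i)$, where $\Xi_i$ is the $i$th row of $\Xi$. Given $X_1$, we have $e\sim\mathcal N(0,\eps^2(1+|c|^2)\Psi)$. Moreover,
\[
q_j=\frac z{|z|},\qquad\tilde q_j=\frac{\tilde P(z+e)}{|\tilde P(z+e)|},\qquad\|\tilde P-P\|\le2\sum_{i<j}|\tilde q_i-q_i|.
\]
Thus $|\tilde q_j-q_j|\le2\|\tilde P-P\|+2|e|/|z|$. For $j\le r-2$, the moment $\E|z|^{-2}$ is finite, and induction gives
\begin{equation}\label{reg}
\E|\tilde q_j-q_j|^2\le C\nu^2\eps^2.
\end{equation}

For $j=r-1$, the range of $P$ is a plane. Let $\beta$ be the length of the component of $Pe$ orthogonal to $z$. Then
\[
|\tilde q_j-q_j|\le\min(2,\beta/|z|)+C\min(1,|e|^2/|z|^2)+C\|\tilde P-P\|.
\]
This follows by Taylor expansion when $|e|\le|z|/2$, and is trivial otherwise. The variable $|z|^2$ has density $e^{-x/2}/2$ and is independent of $(\beta,|e|)$. Hence the last two terms have mean square at most $C\nu^2\eps^2$. Given $\beta$, the mean square of the first is at most
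\[
\tfrac12\beta^2\bigl(\log_+\beta^{-2}+C\bigr)\le\beta^2\bigl(\log(1/\eps)+C\bigr)+\eps^2.
\]
Since $\E\beta^2\le\nu^2\eps^2(1+\E|c|^2)=(r-1)\nu^2\eps^2$, we obtain
\begin{equation}\label{crit}
\bigl(\E|\tilde q_{r-1}-q_{r-1}|^2\bigr)^{1/2}\le\nu\eps\bigl(\sqrt{(r-1)\log(1/\eps)}+C\bigr).
\end{equation}

In \eqref{est}, use $\|X\|^2\le\|X_2\|^2+|X_1|^2$. As $m\to\infty$, we have $\E[\|X_2\|^2\nu^2]/m\to1+\eta$. The function $|X_1|^2\gamma(X_1)$ is at most a constant times the Gaussian density of variance two. By scale invariance of Gram--Schmidt, \eqref{reg} and \eqref{crit} therefore also hold with weight $|X_1|^2$, up to a factor independent of $m$. After division by $m$, this part vanishes in the limit. Since $\log(1/\eps)\sim\frac12\log T$, this proves Theorem~\ref{thm:glt}(a) and the upper bound for $V_{r-1}$. The matching lower bound is Theorem~\ref{thm:log}(a).

Let $q_\times$ complete $q_1,\ldots,q_{r-1}$ to a positively oriented orthonormal basis, and define $\tilde q_\times$ and $\hat q_\times$ likewise. By multilinearity, $|\tilde q_\times-q_\times|\le\sum_{j<r}|\tilde q_j-q_j|$. Up to sign, $\hat X\hat q_\times$ thus estimates $b_r$ with the same asymptotic bound as for $b_{r-1}$. This proves the bound on $U$.

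\emph{Step 3: the last sign.} Let $d_k$ be proportional to the product of the $\sigma_i$ in block $k$, with $\sum_kd_k^2=1$. Put
\[
f(X_1)=\sum_{k=1}^nd_k\det X_{(k)},\qquad s=\sign f(X_1).
\]
The pooled rule has $b_r=sXq_\times$ and $\det R=s$. Define $c_\Sigma>0$ by $\sum_k\det\Lambda_{(k)}=c_\Sigma f(X_1)$, where $\Lambda=(\kappa\Sigma)^{1/2}X$. Put $h=c_\Sigma|\nabla f(X_1)|$, which is invariant under rotations of $X$. Let $\hat h$ be its value at $(X'',\Sigma'')$, so that $|\hat h-h|=c_\Sigma O_*$.

The function $f$ is linear in the first column. Its gradient $a$ in that column depends only on the other columns and on $\Sigma$. We have $|a|^2=\sum_kd_k^2v_k^2$, where the $v_k$ are independent copies of a product of independent $\chi_2,\ldots,\chi_r$ variables. By Jensen's inequality, $|a|^{-1}$ has moments of every order below two, uniformly in $n$ and $\Sigma$. The same is then true of $|\nabla f|^{-1}$.

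Let $\Phi$ be the standard normal distribution function, put $g=2\Phi-1$, and set
\[
\hat b_r=g\Bigl(\frac{\sum_k\det\hat\Lambda_{(k)}}{\eps\hat h}\Bigr)\hat X\hat q_\times.
\]
We have $\hat q_\times=\det(Q)\,Q^\top\tilde q_\times+O_*$, and $g$ is odd. By Step 2, up to an error of mean square $O(\log T/T)$,
\[
\hat b_r-b_r=\Bigl\{g\Bigl(\frac{\lambda f(\tilde X)}{\eps|\nabla f(X_1)|}\Bigr)-s\Bigr\}Xq_\times,\qquad\lambda=\det(Q^\top H)\,\frac h{\hat h}.
\]
Markov's inequality with exponent $3/2$ and H\"older's inequality give $\Pr(|\lambda-1|>\eta)=O(T^{-3/4})$. Since $|X|$ has all moments, this event contributes $o(\eps)$ to the risk. On its complement, the squared expression in braces is at most its maximum $L$ over $|\lambda-1|\le\eta$.

Let $X^\perp$ result from projecting the first column of $X_1$ orthogonally to $a$. The remaining coordinate is standard Gaussian. Write it as $\eps\theta/|a|$, so that $f(X_1)=\eps\theta$. Then
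\[
\eps^{-1}\E L=\E\int_\Real L\,\frac{\gamma(\eps\theta/|a|)}{|a|}\,d\theta.
\]
Both $|f(\tilde X)/\eps-\theta|$ and $|\nabla f(X_1)|$ are bounded by a polynomial $\Pi\ge1$ in $|X^\perp|$, $|\Xi|$ and $\eps|\theta|/|a|$. Hence $L\le C\Pi^2/(1+\theta^2)$. The Gaussian factor absorbs all powers of $\eps|\theta|/|a|$. Dominated convergence therefore applies, also with the weight $(\|X_2\|^2+|X_1|^2)/m$.

In the limit, $f(\tilde X)/\eps$ becomes $\theta+\rho|\nabla f(X^\perp)|\xi$, where $\xi\sim\mathcal N(0,1)$ and $1\le\rho\le\|\Psi_\infty\|^{1/2}$. Substitute $\theta=|\nabla f(X^\perp)|x$. The resulting integral
\[
\psi(\eta,\rho)=\int_\Real\E\max_{|\lambda-1|\le\eta}\bigl\{g(\lambda(x+\rho\xi))-\sign\,x\bigr\}^2dx
\]
is continuous and at most $C\rho$, and $\psi(0,1)=\int4\Phi(1-\Phi)=4/\sqrt\pi$. Letting $m\to\infty$ and then $\eta\to0$ gives
\[
\limsup_m\limsup_T\frac{V_r}{\eps}\le c_n:=\frac4{\sqrt\pi}S_n,\qquad
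S_n=\frac1{\sqrt{2\pi}}\,\E\frac{|\nabla f(X^\perp)|}{|a|}=\E_\Sigma\int_{f=0}\gamma\,d\mathcal H.
\]

For the converse, $s$ jumps by two across the regular part of $\{f=0\}$. By lower semicontinuity of total variation, \eqref{bv} gives
\[
\liminf_{\tau\to0}\frac{D_\tau}{\sqrt\tau}\ge\frac4{\sqrt\pi}\int_{f=0}w\gamma\,d\mathcal H.
\]
Here $w(X)\ge\smin(X_2)^2/m$, and the mean of the right side tends to one. By Lemma~\ref{lem:red} and $V-V_r=O(\log T/T)$, we conclude that $V_r/\eps\rightsquigarrow c_n$ and $V/\eps\rightsquigarrow c_n$.

\emph{Step 4: the constants.} If $r=1$, then $S_n=1/\sqrt{2\pi}$ and both theorems follow. Let $r\ge2$. For $n=1$, the first column of $X^\perp$ is a combination of the others with some coefficient vector $c$. The cofactor matrix has rank one and norm $|a|\sqrt{1+|c|^2}$. The variable $|c|^2$ is distributed as a ratio $\chi^2_{r-1}/\chi^2_2$ of independent variables, so $(1+|c|^2)^{-1}\sim\mathrm{Beta}(1,\frac{r-1}2)$. It follows that $S_1=\bar\chi_r/2$, which proves Theorem~\ref{thm:glt}(c).

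For general $n$, consider the measure $\gamma\,d\mathcal H/|\nabla f|$ on $\{f=0\}$, averaged over $\Sigma$. Its mass is $\E|a|^{-1}/\sqrt{2\pi}$. The integral of $|\nabla_1f|^2=|a|^2$ is $\E|a|/\sqrt{2\pi}$, and by symmetry the same holds for every column. By Cauchy--Schwarz,
\[
S_n^2\le\frac r{2\pi}\,\E|a|\;\E|a|^{-1}.
\]
Since the $\sigma_i^2$ have finite mean, the law of large numbers gives $|a|^2\to\E v_1^2$. Both $|a|$ and $|a|^{-1}$ are uniformly integrable, so $\E|a|\,\E|a|^{-1}\to1$. Thus $\limsup_nc_n\le2\sqrt{2r}/\pi$. Theorem~\ref{thm:full} gives the reverse inequality. \qed

\paragraph*{Proof of Theorem~\ref{thm:var}.}
For a quartic form $p$ on $\Real^r$, consider the criterion $\sum_jp(R_j)$ on $O(r)$ modulo signed permutations. Adding $|x|^2$ times a quadratic form changes it by a constant. Write $[p]$ for the class of $p$ modulo such forms. If $\lambda_i$ are the rows of $\Lambda$, varimax corresponds to
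\[
p_\Lambda(x)=\sum_i(\lambda_i^\top x)^4-\frac1m\Bigl(\sum_i(\lambda_i^\top x)^2\Bigr)^2.
\]

We first find a form with separated maximizers. Let $p_*(x)=-\sum_{k\le4}x_k^4+C\sum_{k>4}x_k^4$. As $C\to\infty$, its maximizers approach the classes of $\mathrm{Diag}(Q,I)$, where $Q\in O(4)$ has all entries $\pm1/2$. There are exactly two such classes, distinguished by the parity of the number of minus signs in a column. Reflecting the first coordinate interchanges them and preserves $p_*$.

For large $C$, there are therefore disjoint compact neighborhoods $\mathcal N_+$ and $\mathcal N_-$ of the two classes whose interiors contain all maximizers, and each contains at least one. For $p$ near $p_*$, all maximizers still lie in $\mathcal N_+\cup\mathcal N_-$. If $R^\pm\in\mathcal N_\pm$ is a maximizer for $p_*$, then adding any positive multiple of $\sum_j(x^\top R^\pm_j)^4$ makes it the unique maximizer. So every neighborhood of $[p_*]$ contains an open set on which all maximizers lie in $\mathcal N_+$, and another on which they lie in $\mathcal N_-$.

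Next we realize this form by a loading matrix. There is a finite set of unit vectors over which every polynomial of degree at most four has its spherical average \citep{SZ}. Let the rows of $\Lambda_0$ be enough rotated copies of this set for the forms $(\lambda_i^\top x)^4$ to span all quartics. For larger $m$, add zero rows. Then $[p_{\Lambda_0}]=0$. Since $\sum_i(\lambda_i^\top x)^2$ is a multiple of $|x|^2$, the derivative of the second term of $p_\Lambda$ at $\Lambda_0$ has class zero. Scaling single rows now shows that $\Lambda\mapsto[p_\Lambda]$ is a submersion at $\Lambda_0$. Hence it is open near a matrix $\Lambda_*$ of full rank for which $[p_{\Lambda_*}]$ is a positive multiple of $[p_*]$.

Fix $\Sigma$ and take a small ball around $(\kappa\Sigma)^{-1/2}\Lambda_*$. On this ball the rule takes values in $\mathcal N_+\cup\mathcal N_-$. Set $s=\pm1$ accordingly, and extend $s$ arbitrarily. On a smaller concentric closed ball $K$, both values occur on open sets. By the Poincar\'e inequality, the right side of \eqref{bv} is positive, and its derivation uses only a neighborhood of $K$. Since $\iota(\mathcal N_+)$ and $\iota(\mathcal N_-)$ are a positive distance apart,
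\[
\Var\bigl(\iota(R(x+\sqrt\tau W))\bigr)\ge c\,\Var\bigl(s(x+\sqrt\tau W)\bigr)-o(\tau)
\]
uniformly near $K$. Thus $\liminf D_\tau/\sqrt\tau>0$ for $u=\iota(R)$ and every $\Sigma$. Lemma~\ref{lem:red} and Fatou's lemma complete the proof. \qed

\end{document}
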